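\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{claim}{\textsc{Claim}}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\stp}{\operatorname{sp}}

\title[Testing expected multi-utility representations]{Testing expected multi-utility representations on subsets of outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Z$ be an uncountable set of outcomes and $\A$ a family of subsets of $Z$ such that each finite set lies in a member of $\A$. We characterize the families $\A$ for which every preference over simple lotteries with an expected multi-utility representation on each member of $\A$ also has one on $Z$. It follows that, if $|Z|$ is for instance $\aleph_1$, $\aleph_\omega$ or $2^{\aleph_0}$, some preorder has no such representation, but acquires one when any single outcome is removed. Under the generalized continuum hypothesis, such a preorder exists if and only if $|Z|$ is not weakly compact and lies below all measurable cardinals. Next, we show that the subsets of size less than an uncountable cardinal $\kappa$ suffice for every $Z$ if and only if $\kappa$ is $\omega_1$-strongly compact. Finally, for representations by bounded utilities, $\A$ suffices if and only if each countable set lies in one of its members.
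\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}

Let $\succsim$ be a binary relation on the set $\Delta(Z)$ of simple lotteries, that is, finitely supported probability measures, over a nonempty set $Z$. The axioms of the classical expected utility theorem mention finitely many outcomes at a time, see \cite{HM}. Hence $\succsim$ has an expected utility representation as soon as it has one on each finite subset of $Z$.

For incomplete preferences, whose study goes back to Aumann \cite{Aumann}, the standard model is the expected multi-utility representation of Dubra, Maccheroni, and Ok \cite{DMO}. It asks for a nonempty set $U$ of real functions on the outcomes such that
\begin{equation}\label{eq:emu}
p\succsim q \quad\Longleftrightarrow\quad \forall u\in U,\ \ \E_p[u]\ge \E_q[u].
\end{equation}
Finite subsets still suffice if $Z$ is countable. On the other hand, every uncountable $Z$ carries a preorder which has such a representation on all countable subsets, but not on $Z$. Both facts follow from the work of McCarthy, Mikkola, and Thomas \cite[Theorems 2.2 and 2.3]{MMT} and of Leonetti \cite[Theorems 2.3 and 2.4]{Leo}.

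These results leave open whether somewhat larger subsets would do. Leonetti's counterexample, for instance, already fails to be representable on a set of $\aleph_1$ outcomes, however large $Z$ is. We ask the following question, which does not seem to have been considered: on which families of subsets of $Z$ is it enough to check \eqref{eq:emu}?

Theorem \ref{thm:main} gives a necessary and sufficient condition for every uncountable $Z$. Its most concrete consequence is the following. \emph{There is a preorder on the simple lotteries over $\R$ which has an expected multi-utility representation on every proper subset of $\R$, but none on $\R$.} The same holds on every uncountable set smaller than all weakly inaccessible cardinals. It fails on sets whose size is weakly compact or at least a measurable cardinal. We also show that a bound on the size of the subsets to be checked, valid for all $Z$, exists if and only if there is an $\omega_1$-strongly compact cardinal. For bounded utilities we obtain a different answer, in which large cardinals play no role.

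\subsection{Motivations}
A preference is often given by a rule which is easy to analyze once some outcomes are excluded. Suppose that a noxious facility has to be located on the line, that the residents fill the interval $[0,1]$, and that each of them suffers the inverse square of the distance from the facility. Rank lotteries by unanimity up to a null set of residents. This Pareto order has an expected multi-utility representation on every set of locations with empty interior, but not on the whole line (Example \ref{ex:pareto}). One would like to know when representations on restricted sets of outcomes can be trusted to give a global one.

The question also measures how far the continuity axiom of \cite{Leo} is from being sufficient. For preorders satisfying the independence axiom, that axiom amounts to representability on countable sets, by \cite[Theorem 2.3]{Leo}. Representability on larger sets is its most direct strengthening.

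\section{Preliminaries and Main results}\label{sec:main}

We work in ZFC and mostly keep the notation of \cite{Leo}. Thus $\R_0^Z$ is the space of finitely supported real functions on $Z$, $e_z$ is the lottery concentrated on $z$, and
$$
\Sigma(Z):=\Big\{x\in\R_0^Z:\sum\nolimits_z x(z)=0\Big\},\qquad
\langle x,u\rangle:=\E_x[u]:=\sum\nolimits_z x(z)u(z).
$$
For $A\subseteq Z$, we regard $\Delta(A)$ and $\Sigma(A)$ as subsets of $\Delta(Z)$ and $\Sigma(Z)$. We write $\N$ for the positive integers and $[Z]^{<\kappa}$ for the family of subsets of $Z$ of cardinality less than $\kappa$.

\begin{defi}
A binary relation $\succsim$ on $\Delta(Z)$ is \emph{representable on} $A\subseteq Z$ if there is a nonempty $U\subseteq\R^A$ such that \eqref{eq:emu} holds for all $p,q\in\Delta(A)$. It is \emph{boundedly representable on} $A$ if $U$ can be chosen to consist of bounded functions.
\end{defi}

Both properties pass from $A$ to its subsets.

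\begin{defi}
A \emph{test} on $Z$ is a family $\A$ of subsets of $Z$ such that each finite subset of $Z$ is contained in a member of $\A$. It is \emph{trivial} if $Z\in\A$. A relation on $\Delta(Z)$ \emph{passes} $\A$ if it is representable on every $A\in\A$. The test is \emph{conclusive} if every relation which passes it is representable on $Z$.
\end{defi}

A relation which passes a test is a mixture continuous preorder satisfying the independence axiom
$$
p\succsim q\iff \alpha p+(1-\alpha)r\succsim\alpha q+(1-\alpha)r
\qquad(p,q,r\in\Delta(Z),\ 0<\alpha<1),
$$
because these properties concern finitely many outcomes at a time. By \cite[Theorem 2.3]{MMT}, it is therefore representable on every countable set. Hence all tests on a countable set are conclusive. It also follows that all the counterexamples below are $w$-sequentially continuous in the sense of \cite{Leo}.

A \emph{charge} on a set $I$ is a finitely additive probability $\mu$ defined on all subsets of $I$. It \emph{integrates} a family $\Phi$ of functions $I\to\N$ if
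$$
\int f\,d\mu=\sum_{k\ge1}\mu(f\ge k)<\infty\quad\text{ for all }f\in\Phi.
$$
We identify ultrafilters with $\{0,1\}$-valued charges. A charge $\mu$ on a test $\A$ is \emph{fine} if $\mu(\{A\in\A:z\in A\})=1$ for every $z\in Z$. Lastly, $\mathfrak b$ is the least size of a subset of $\N^\N$ which is not eventually dominated by a single function, so that $\aleph_1\le\mathfrak b\le2^{\aleph_0}$.

\begin{thm}\label{thm:main}
Let $\A$ be a test on an uncountable set $Z$. Then the following are equivalent:
\begin{enumerate}[label={\rm(\alph*)}]
\item\label{a} $\A$ is conclusive;
\item\label{b} every family of at most $|Z|$ functions $\A\to\N$ is integrated by some fine charge.
\end{enumerate}
If $|Z|\ge\mathfrak b$, they are also equivalent to:
\begin{enumerate}[label={\rm(\alph*)},resume]
\item\label{c} every such family is integrated by some fine ultrafilter.
\end{enumerate}
\end{thm}

Uncountability is needed: the test of finite subsets of $\N$ is conclusive, yet no fine charge integrates $A\mapsto|A|+1$.

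We apply the theorem first to the most demanding nontrivial test.

\begin{defi}
A relation on $\Delta(Z)$ is \emph{critical} if it is representable on $Z\setminus\{z\}$ for every $z\in Z$, but not on $Z$.
\end{defi}

An infinite set carries a critical relation precisely when all its conclusive tests are trivial.

We recall some terms from \cite{Jech}. An uncountable regular cardinal $\lambda$ is \emph{weakly inaccessible} if it is a limit cardinal, and \emph{inaccessible} if $2^\theta<\lambda$ for all $\theta<\lambda$. It has the \emph{tree property} if each tree of height $\lambda$ with levels of size less than $\lambda$ has a branch of length $\lambda$. It is \emph{weakly compact} if it is inaccessible and has the tree property. A set carries a free countably complete ultrafilter if and only if its size is at least some \emph{measurable} cardinal. As usual, GCH is the generalized continuum hypothesis.

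\begin{thm}\label{thm:critical}
Let $Z$ be a set of uncountable cardinality $\lambda$.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{i} If no weakly inaccessible cardinal $\le\lambda$ has the tree property, then there is a critical relation on $\Delta(Z)$.
\item\label{ii} The same conclusion holds if $\lambda=2^\theta$ and no cardinal $\le\theta$ is measurable.
\item\label{iii} If $\lambda$ is weakly compact, or some cardinal $\le\lambda$ is measurable, then there is no critical relation on $\Delta(Z)$. In the first case, even $[Z]^{<\lambda}$ is conclusive.
\item\label{iv} Under \textup{GCH}, there is a critical relation in all cases not covered by \ref{iii}.
\end{enumerate}
\end{thm}

Parts \ref{i} and \ref{ii} apply, without further assumptions, to $\aleph_1$, $\aleph_2$, $\aleph_\omega$, $2^{\aleph_0}$, and $2^{2^{\aleph_0}}$. For these cardinalities they strengthen \cite[Theorem 2.4]{Leo} from countable subsets to all proper subsets. On the positive side, they locate the uncountable counterparts of the representation theorem for countable sets.

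\begin{cor}\label{cor:L}
Assume \textup{GCH} and that there are no measurable cardinals, as is the case in G\"odel's constructible universe. Let $Z$ be infinite. Then the subsets of $Z$ of smaller cardinality form a conclusive test if and only if $|Z|$ is $\aleph_0$ or weakly compact.
\end{cor}

We turn to bounds which do not depend on $Z$. Following Bagaria and Magidor \cite{BM1,BM2}, an uncountable cardinal $\kappa$ is \emph{$\omega_1$-strongly compact} if every $\kappa$-complete filter extends to a countably complete ultrafilter. They show that this holds if and only if $[Y]^{<\kappa}$ carries a countably complete fine ultrafilter whenever $|Y|\ge\kappa$; see also \cite[Theorem 1.7]{Usuba}.

\begin{thm}\label{thm:uniform}
Let $\kappa$ be an uncountable cardinal. Then $[Z]^{<\kappa}$ is conclusive for every nonempty set $Z$ if and only if $\kappa$ is $\omega_1$-strongly compact.
\end{thm}

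Conditions such as \ref{c} are familiar outside decision theory. For the test $\{Z\setminus\{z\}:z\in Z\}$, condition \ref{c} fails exactly when $\N^Z$ has a closed discrete subset of size $|Z|$. Mycielski \cite{Myc} proved that this happens below the first weakly inaccessible cardinal; see \cite{Juhasz,Lip,Mrowka} for further work. The $\omega_1$-strongly compact cardinals have been characterized through products of Lindel\"of spaces \cite{BM2}, powers of $\N$ \cite{Usuba}, and list colourings \cite{FH}. Our set-theoretic lemmas adapt classical arguments from this area.

The new step is the implication \ref{a} $\Rightarrow$ \ref{b}, and the setting raises two difficulties. Utilities can be averaged, which is why charges appear in place of ultrafilters. Moreover, representability on $A$ asks for more than one solution of a system of constraints: \emph{every} failure of $p\succsim q$ in $\Delta(A)$ must be witnessed by a utility defined on the whole of $A$.

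The same construction settles the case of bounded utilities, the setting of \cite[Theorem 2.6]{Leo}.

\begin{thm}\label{thm:bounded}
Let $\A$ be a test on an infinite set $Z$. Then bounded representability on all members of $\A$ implies bounded representability on $Z$ if and only if every countable subset of $Z$ is contained in a member of $\A$.
\end{thm}

Thus the two models behave in opposite ways. On $\N$, finite sets suffice for arbitrary utilities, and no nontrivial test suffices for bounded ones. On $\R$, countable sets suffice for bounded utilities, and no nontrivial test suffices for arbitrary ones.

Lastly, here is the example announced in Section \ref{sec:int}.

\begin{example}\label{ex:pareto}
For $t\in[0,1]$, define $u_t:\R\to\R$ by $u_t(z):=-(z-t)^{-2}$ for $z\ne t$, and $u_t(t):=0$. Let $p\succsim q$ if $\E_p[u_t]\ge\E_q[u_t]$ for Lebesgue almost every $t\in[0,1]$. Then $\succsim$ is representable on every subset of $\R$ with empty interior, but not on $\R$.
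\end{example}

Section \ref{sec:charges} contains the facts about charges that we need. The main construction is Theorem \ref{thm:construction} in Section \ref{sec:cones}. The statements above are proved in Section \ref{sec:proofs}, together with a variant for strictly increasing utilities.

\section{Charges and ultrafilters}\label{sec:charges}

Let $\mu$ be a charge on $I$. For $f:I\to[0,\infty)$, set $\int f\,d\mu:=\sup_k\int (f\wedge k)\,d\mu$. This agrees with the formula of Section \ref{sec:main} for $\N$-valued functions. The integral is monotone and positively homogeneous, and ignores null sets. It is additive, since
$$
(f+g)\wedge k\le f\wedge k+g\wedge k\le(f+g)\wedge2k.
$$
Hence it extends to a positive linear functional on $\{f\in\R^I:\int|f|\,d\mu<\infty\}$.

The charges on $I$ form a compact subset of $[0,1]^{\mathcal P(I)}$, on which $\mu\mapsto\int f\,d\mu$ is lower semicontinuous for each $f:I\to\N$. An ultrafilter integrates such an $f$ if and only if $f$ is constant on one of its members. In particular, it integrates $\N^I$ if and only if it is countably complete.

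The next lemma counts the functions needed in the classical argument that positive functionals on spaces of unbounded functions have compact support, cf. Hewitt \cite{Hewitt}.

\begin{lem}\label{lem:hewitt}
For each $\Phi\subseteq\N^I$ there is $\Psi\subseteq\N^I$, with $|\Psi|\le|\Phi|\cdot\mathfrak b$, having the following property. If a charge $\mu$ integrates $\Psi$, then every ultrafilter containing the sets of $\mu$-measure one integrates $\Phi$.
\end{lem}
\begin{proof}
Let $G\subseteq\N^\N$ be a family of $\mathfrak b$ nondecreasing functions which is not eventually dominated, and put $\Psi:=\{g\circ f:g\in G,\ f\in\Phi\}$. Suppose that $\mu$ integrates $\Psi$, and fix $f\in\Phi$. We have
$$
g(n)\,\mu(f\ge n)\le\int g\circ f\,d\mu<\infty\qquad(g\in G,\ n\in\N).
$$
If $\mu(f\ge n)>0$ for all $n$, then $n\mapsto \lceil n/\mu(f\ge n)\rceil$ eventually dominates each $g\in G$, which is impossible. So $f$ is bounded on a set of measure one, and the conclusion follows.
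\end{proof}

A charge is \emph{diffuse} if it vanishes on singletons. Call $\Phi\subseteq\N^I$ a \emph{St.~Petersburg family} if no diffuse charge on $I$ integrates it. Let $\stp(\theta)$ be the least size of such a family on a set of cardinality $\theta$, with $\stp(\theta):=\infty$ if there is none. Then $\stp(\theta)=0$ for finite $\theta$, and the identity on $\N$ shows that $\stp(\aleph_0)=1$. Restricting families to subsets shows that $\stp$ is nondecreasing.

\begin{lem}\label{lem:power}
If $\theta$ is infinite and no cardinal $\le\theta$ is measurable, then $\stp(\theta)\le\stp(2^\theta)\le2^\theta$.
\end{lem}
\begin{proof}
Put $I:=\{0,1\}^\theta$. For distinct $t,i\in I$, let $d_t(i)<\theta$ be the first coordinate at which they differ, and set $d_t(t):=0$. Apply Lemma \ref{lem:hewitt} to
$$
\Phi:=\{\varphi\circ d_t:t\in I,\ \varphi\in\N^\theta\}.
$$
The resulting family $\Psi$ has size at most $2^\theta$. If a diffuse charge integrates $\Psi$, then a free ultrafilter $\mathscr U$ integrates $\Phi$. Let $t$ be the limit of $\mathscr U$ in the compact space $I$. The image of $\mathscr U$ under $d_t$ integrates $\N^\theta$, so it is countably complete. It is also free, because
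$$
d_t^{-1}(\alpha)\subseteq\{t\}\cup\{i:i(\alpha)\ne t(\alpha)\}\notin\mathscr U\qquad(\alpha<\theta).
$$
This contradicts the hypothesis on $\theta$. Hence $\Psi$ is a St.~Petersburg family.
\end{proof}

The successor case of the following lemma is Ulam's matrix argument \cite{Ulam}.

\begin{lem}\label{lem:ulam}
Let $\lambda$ be an uncountable cardinal such that $\stp(\lambda)>\lambda$, while $\stp(\theta)\le\lambda$ for all $\theta<\lambda$. Then $\lambda$ is weakly inaccessible and has the tree property.
\end{lem}
\begin{proof}
Consider at most $\lambda$ maps $h:D_h\to R_h$, with $D_h\subseteq\lambda$ and $|R_h|<\lambda$. We claim that there is a diffuse charge $\mu$ on $\lambda$ such that
\begin{equation}\label{eq:fibre}
\mu(D_h)>0\quad\Longrightarrow\quad\text{some fibre of $h$ has positive measure.}
\end{equation}
Choose St.~Petersburg families $\Phi_h$ on $R_h$ of size at most $\lambda$. There are at most $\lambda$ functions $\varphi\circ h$ with $\varphi\in\Phi_h$; extend each by $1$ outside $D_h$. Since $\stp(\lambda)>\lambda$, a diffuse charge $\mu$ integrates them. If $\mu(D_h)>0$, the image of $\mu(\,\cdot\mid D_h)$ under $h$ integrates $\Phi_h$, so it is not diffuse. This proves \eqref{eq:fibre}. We always include among the maps the identity of each ordinal $\alpha<\lambda$. Then \eqref{eq:fibre} forces all bounded subsets of $\lambda$ to be null.

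If $\lambda$ were singular, a map $\lambda\to\operatorname{cf}\lambda$ with bounded fibres would contradict \eqref{eq:fibre}. Suppose next that $\lambda=\theta^+$. Fix injections $g_\xi:\xi\to\theta$ for $\xi<\lambda$, and use the maps $h_\alpha(\xi):=g_\xi(\alpha)$, defined for $\alpha<\xi<\lambda$. For each $\alpha$ there is $\eta_\alpha<\theta$ with $\mu(h_\alpha^{-1}(\eta_\alpha))>0$. Uncountably many $\alpha$ share the same $\eta_\alpha$, and their fibres are pairwise disjoint because each $g_\xi$ is injective. This is impossible. Thus $\lambda$ is weakly inaccessible.

Finally, let $T$ be a tree of height $\lambda$ with levels of size less than $\lambda$. Pick a node $t_\xi$ on each level $\xi$. For $\xi>\alpha$, let $h_\alpha(\xi)$ be the predecessor of $t_\xi$ on level $\alpha$. Take $\mu$ as in \eqref{eq:fibre} for these maps, and set $m(t):=\mu(\{\xi:t<_Tt_\xi\})$. The function $m$ is nonincreasing along $T$, and positive somewhere on each level. Since $\operatorname{cf}\lambda>\aleph_0$, there is $n\in\N$ such that $\{t:m(t)\ge1/n\}$ meets cofinally many levels. This set is closed under predecessors, so it meets every level, in at most $n$ nodes. An inverse limit of nonempty finite sets is nonempty, hence $T$ has a branch of length $\lambda$.
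\end{proof}

\begin{lem}\label{lem:wc}
If $\lambda$ is weakly compact, each family $\{f_\alpha:\alpha<\lambda\}\subseteq\N^\lambda$ is integrated by an ultrafilter which contains all nonempty final segments of $\lambda$.
\end{lem}
\begin{proof}
For $\beta<\lambda$ and $t\in\N^\beta$, let $X_t$ be the set of $\xi<\lambda$ such that $f_\alpha(\xi)=t(\alpha)$ for all $\alpha<\beta$. The sequences $t$ with $X_t$ unbounded form a tree. Since $\lambda$ is inaccessible, its levels are nonempty and have size less than $\lambda$. Along a branch of length $\lambda$, the sets $X_t$ form a decreasing chain of unbounded sets. Take an ultrafilter containing this chain and the nonempty final segments.
\end{proof}

\section{Cones of Lotteries}\label{sec:cones}

All cones below contain $0$. A convex cone $C\subseteq\Sigma(Z)$ defines a preorder satisfying the independence axiom by
$$
p\succsim_Cq\iff p-q\in C.
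$$
It is well known that every preorder satisfying that axiom arises in this way, with $C=\{\alpha(p-q):\alpha\ge0,\ p\succsim q\}$; see \cite{DMO,Leo,MMT}. We write $C'$ for the set of $u\in\R^Z$ such that $\langle x,u\rangle\ge0$ for all $x\in C$. We say that $u\in\R^A$ \emph{separates} $x\in\Sigma(A)$ \emph{on} $A$ if $\langle x,u\rangle<0$ and $\langle x',u\rangle\ge0$ for all $x'\in C\cap\Sigma(A)$.

\begin{lem}\label{lem:sep}
The relation $\succsim_C$ is \textup{[}boundedly\textup{]} representable on $A$ if and only if each $x\in\Sigma(A)\setminus C$ is separated on $A$ by a \textup{[}bounded\textup{]} function.
\end{lem}
\begin{proof}
Each nonzero element of $\Sigma(A)$ is a positive multiple of a difference of lotteries in $\Delta(A)$. So $U$ represents $\succsim_C$ on $A$ if and only if
$$
C\cap\Sigma(A)=\{x\in\Sigma(A):\langle x,u\rangle\ge0\text{ for all }u\in U\}.
$$
This gives one implication. For the other, let $U$ consist of $0$ and the separating functions.
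\end{proof}

\begin{thm}\label{thm:construction}
Let $\A$ be a test on an infinite set $Z$. Fix distinct $a,b\in Z$, put $Y:=Z\setminus\{a,b\}$, and let $f_y:\A\to\N$ be given for each $y\in Y$. Then there is a convex cone $C\subseteq\Sigma(Z)$ with the following properties:
\begin{enumerate}[label={\rm(P\arabic*)}]
\item\label{P1} $C\cap(-C)=\{0\}$ and $e_a-e_b\in C$;
\item\label{P2} $\succsim_C$ is representable on each $A\in\A$, and boundedly so if $\sup_{y}f_y(A)<\infty$;
\item\label{P3} if some $u\in C'$ with $u(a)>u(b)$ is bounded on an infinite set, then a fine charge on $\A$ integrates $\{f_y:y\in Y\}$.
\end{enumerate}
\end{thm}

The idea is to require that the utility of $y$ dominate $f_y(A)$, up to a constant, for a common set $A$. This requirement is imposed on $y$ only after many outcomes have received small utilities. A finite assignment can then always be continued by large values. In contrast, a utility which is bounded on an infinite set triggers the requirement for every $y$. Averaging over large finite subsets on which a functional is bounded is also the mechanism behind \cite[Theorem 2.4]{Leo}; compare Klee \cite{Klee}, on whose work the counterexamples of \cite{MMT} rest.

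\begin{proof}
Let $s:F\to\N$ be a function on a finite set $F\subseteq Y$. For $n\in\N$, define
$$
c_n(s):=|\{y\in F:s(y)\le n\}|,\qquad D_n(s):=\{y\in F:s(y)\le c_n(s)\}.
$$
A set $A\in\A$ is an \emph{$n$-witness} for $s$ if
$$
D_n(s)\cup\{a,b\}\subseteq A\quad\text{ and }\quad f_y(A)\le n+s(y)\ \text{ for all }y\in D_n(s).
$$
We call $s$ \emph{admissible} if it has an $n$-witness for every $n$. The empty function is admissible because $\A$ is a test. Restrictions of admissible functions are admissible, since restriction can only decrease $c_n$ and $D_n$.

\begin{claim}\label{cl:extension}
Let $s$ be admissible with domain $F$, and let $A\in\A$ contain $F\cup\{a,b\}$. Then $s$ extends to a function $\hat s:A\cap Y\to\N$ whose restrictions to finite sets are all admissible. If $\sup_yf_y(A)<\infty$, then $\hat s$ can be chosen bounded.
\end{claim}
\begin{proof}
Pick an integer $N>|F|$ with $N\ge f_y(A)$ for all $y\in F$, and set
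$$
\hat s(y):=N+f_y(A)\qquad\text{for }y\in(A\cap Y)\setminus F.
$$
It suffices to consider the restriction $t$ of $\hat s$ to a finite superset of $F$. If $n\ge N$, then $A$ is an $n$-witness for $t$. Let $n<N$. The new values exceed $N$, so $c_n(t)=c_n(s)\le|F|<N$, and consequently $D_n(t)=D_n(s)$. Hence every $n$-witness for $s$ is an $n$-witness for $t$. The last assertion is clear from the formula.
\end{proof}

Since $\A$ is a test, it follows that an admissible function has an admissible extension to any larger finite subset of $Y$.

Now let $C$ be the set of all $x\in\Sigma(Z)$ such that
\begin{equation}\label{eq:C1}
x(y)\ge0\quad\text{for all }y\in Y,
\end{equation}
and
\begin{equation}\label{eq:C2}
x(a)+\sum_{y\in F}x(y)s(y)\ge0\quad\text{for all admissible $s$ with domain }F\supseteq Y\cap\supp(x).
\end{equation}
By \eqref{eq:C1}, no cancellation occurs on $Y$ when two elements of $C$ are added. Hence $C$ is a convex cone. It contains $e_a-e_b$, and also $e_y-e_a$ for every $y\in Y$. If $x$ and $-x$ belong to $C$, then $x$ vanishes on $Y$ by \eqref{eq:C1}, and at $a$ by \eqref{eq:C2} for the empty function. Thus $x=0$, and \ref{P1} holds.

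\begin{claim}\label{cl:local}
Property \ref{P2} holds.
\end{claim}
\begin{proof}
Fix $A\in\A$ and $x\in\Sigma(A)\setminus C$. If $x(y)<0$ for some $y\in Y$, the indicator of $\{y\}$ separates $x$ on $A$. Otherwise \eqref{eq:C2} fails for some admissible $s$, and by restriction we may take its domain to be $F:=Y\cap\supp(x)$. Since $s\ge1$, we get
$$
x(a)\le x(a)+\sum_{y\in F}x(y)<0.
$$
The middle term equals $-x(b)$. Hence $x(a)$ and $x(b)$ are nonzero, so $a,b\in A$. Take $\hat s$ from Claim \ref{cl:extension}, and define $u\in\R^A$ by $u(a):=1$, $u(b):=0$, and $u:=\hat s$ on $A\cap Y$. Then $\langle x,u\rangle<0$, whereas $u$ is nonnegative on $C\cap\Sigma(A)$ by \eqref{eq:C2}. Now apply Lemma \ref{lem:sep}.
\end{proof}

It remains to prove \ref{P3}. Let $u$ be as stated there. After a positive affine transformation, $u(a)=1$ and $u(b)=0$. Put $v(y):=u(y)+1$ for $y\in Y$. This is positive, since $e_y-e_a\in C$.

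\begin{claim}\label{cl:mix}
For each nonempty finite $F\subseteq Y$, there is a random admissible function $s$ with domain $F$, taking finitely many values, such that $\E[s(y)]\le v(y)$ for all $y\in F$.
\end{claim}
\begin{proof}
Let $S\subseteq\R^F$ be the nonempty set of admissible functions with domain $F$. If the claim fails, the convex hull of $S$ misses the open convex set
$$
O:=\{r\in\R^F:r(y)<v(y)\text{ for all }y\in F\}.
$$
So there is a nonzero $\xi\in\R^F$ with $\langle\xi,r\rangle\le\langle\xi,s\rangle$ for all $r\in O$ and $s\in S$. As $O$ is closed downwards, $\xi\ge0$, and we may assume that $\xi$ is a lottery. Then $\gamma:=\langle\xi,v\rangle\le\langle\xi,s\rangle$ for all $s\in S$.

Every admissible function whose domain contains $\supp(\xi)$ agrees on $\supp(\xi)$ with a member of $S$, by restriction and extension. Therefore
$$
x:=\xi-\gamma e_a+(\gamma-1)e_b\in C.
$$
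However, $\langle x,u\rangle=\langle\xi,u\rangle-\gamma=-1$, contrary to $u\in C'$.
\end{proof}

Choose an infinite $H\subseteq Y$ and $M\in\N$ with $v\le M$ on $H$, and set $n:=8M$.

\begin{claim}\label{cl:charge}
For each finite $K\subseteq Y$, there is a finitely supported probability $\mu_K$ on $\A$, concentrated on sets containing $K\cup\{a,b\}$, such that
$$
\int f_y\,d\mu_K\le n+2v(y)\qquad\text{for all }y\in K.
$$
\end{claim}
\begin{proof}
Pick $k\in\N$ with $k\ge4\sum_{y\in K}v(y)$, and $G\subseteq H$ with $|G|=2k$. Let $s$ be given by Claim \ref{cl:mix} for $F:=K\cup G$, and let $\Omega$ be the event that
$$
\sum_{y\in G}s(y)\le kn\quad\text{ and }\quad\sum_{y\in K}s(y)\le k.
$$
The two sums have expectations at most $2kM=kn/4$ and $k/4$. By Markov's inequality, $\Omega$ has probability at least $1/2$.

On $\Omega$, fewer than $k$ points of $G$ satisfy $s(y)>n$, so $c_n(s)\ge k$. Also $s\le k$ on $K$. Hence $K\subseteq D_n(s)$. Choose an $n$-witness $A_s$ for each value of $s$, and let $\mu_K$ be the law of $A_s$ conditional on $\Omega$. On $\Omega$ we have $A_s\supseteq K\cup\{a,b\}$, and for $y\in K$ we obtain
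$$
\int f_y\,d\mu_K\le n+\E[s(y)\mid\Omega]\le n+2v(y).\qedhere
$$
\end{proof}

Order the finite subsets of $Y$ by inclusion, and let $\mu$ be a cluster point of the net $(\mu_K)$ in the compact space of charges on $\A$. Then $\mu$ is fine. Since $n$ does not depend on $K$, lower semicontinuity gives $\int f_y\,d\mu\le n+2v(y)$ for every $y\in Y$. This proves \ref{P3}.
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\ref{a} $\Rightarrow$ \ref{b}. Fix $a,b,Y$ as in Theorem \ref{thm:construction}. We may assume that the given family is nonempty. Since $|Y|=|Z|$, we can list it as $\{f_y:y\in Y\}$. Let $C$ be the corresponding cone. By \ref{P2} and \ref{a}, the relation $\succsim_C$ is representable on $Z$. By \ref{P1} we have $e_b-e_a\notin C$, so Lemma \ref{lem:sep} gives $u\in C'$ with $u(a)>u(b)$. Every real function on an uncountable set is bounded on an infinite subset. Hence \ref{P3} provides the required charge.

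\medskip

\ref{b} $\Rightarrow$ \ref{a}. A relation which passes $\A$ has the form $\succsim_C$. Fix $x\in\Sigma(Z)\setminus C$. For each $A\in\A$ containing $\supp(x)$, choose $u_A$ which separates $x$ on $A$, normalized by $\langle x,u_A\rangle=-1$, and extend it by $0$ to $Z$. Put $u_A:=0$ for the other $A\in\A$. By \ref{b}, a fine charge $\mu$ integrates the functions $A\mapsto1+\lceil|u_A(z)|\rceil$, $z\in Z$. Define
\begin{equation}\label{eq:average}
u(z):=\int u_A(z)\,d\mu(A).
\end{equation}
For each $x'\in\R_0^Z$, we have $\langle x',u\rangle=\int\langle x',u_A\rangle\,d\mu(A)$, and the family of sets $A$ containing $\supp(x')$ has measure one. It follows that $u\in C'$ and $\langle x,u\rangle=-1$. By Lemma \ref{lem:sep}, the relation is representable on $Z$.

\medskip

The implication \ref{c} $\Rightarrow$ \ref{b} is clear. If $|Z|\ge\mathfrak b$, the converse follows from Lemma \ref{lem:hewitt}, because an ultrafilter containing the sets of measure one of a fine charge is fine.
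\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}]
Identify the test $\{Z\setminus\{z\}:z\in Z\}$ with $Z$. Its fine charges are then the diffuse charges on $Z$. By Theorem \ref{thm:main},
\begin{equation}\label{eq:crit}
\text{there is a critical relation on }\Delta(Z)\iff\stp(\lambda)\le\lambda.
\end{equation}

\ref{i} Suppose that $\stp(\lambda)>\lambda$, and let $\lambda_0\le\lambda$ be the least cardinal with $\stp(\lambda_0)>\lambda_0$. It is uncountable. By Lemma \ref{lem:ulam}, it is weakly inaccessible and has the tree property, contrary to the hypothesis.

\ref{ii} This follows from \eqref{eq:crit} and Lemma \ref{lem:power}.

\ref{iii} If some cardinal $\le\lambda$ is measurable, a free countably complete ultrafilter on $Z$ integrates $\N^Z$. Hence $\stp(\lambda)=\infty$. If $\lambda$ is weakly compact, identify $Z$ with $\lambda$, and consider the test formed by the ordinals $\xi<\lambda$. The ultrafilters of Lemma \ref{lem:wc} are fine for this test, which is therefore conclusive. So is the larger test $[Z]^{<\lambda}$, and no relation is critical.

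\ref{iv} Suppose that $\stp(\lambda)>\lambda$ and that no cardinal $\le\lambda$ is measurable. For infinite $\theta<\lambda$, Lemma \ref{lem:power} and GCH give $\stp(\theta)\le2^\theta\le\lambda$. By Lemma \ref{lem:ulam}, $\lambda$ is weakly inaccessible and has the tree property. Under GCH it is inaccessible, hence weakly compact.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:L}]
Every test on a countable set is conclusive, and the weakly compact case is Theorem \ref{thm:critical}\ref{iii}. In the remaining cases there is a critical relation, by Theorem \ref{thm:critical}\ref{iv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
\textsc{If part.} If $|Z|<\kappa$, the test is trivial. Otherwise it carries a countably complete fine ultrafilter, which integrates all $\N$-valued functions. Apply Theorem \ref{thm:main}.

\medskip

\textsc{Only If part.} Let $|Y|\ge\kappa$ and put $I:=[Y]^{<\kappa}$. Choose $Z\supseteq Y$ with $|Z|\ge|\N^I|$, so that $|Z|\ge\mathfrak b$. Define $\pi:[Z]^{<\kappa}\to I$ by $\pi(A):=A\cap Y$. By Theorem \ref{thm:main}\ref{c}, a fine ultrafilter on $[Z]^{<\kappa}$ integrates $\{\varphi\circ\pi:\varphi\in\N^I\}$. Its image under $\pi$ is a fine ultrafilter on $I$ which integrates $\N^I$, hence is countably complete. Therefore $\kappa$ is $\omega_1$-strongly compact.
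\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
\textsc{If part.} Let $\succsim_C$ be boundedly representable on each $A\in\A$. Then each $C\cap\Sigma(A)$ is closed in $\R_0^Z$ for the norm $\|x\|:=\sum_z|x(z)|$. The terms of a sequence in $C$ are supported in a common countable set, hence in a member of $\A$. So $C$ is norm closed. The continuous functionals for this norm are given by bounded functions. The conclusion follows from the Hahn--Banach theorem and Lemma \ref{lem:sep}.

\medskip

\textsc{Only If part.} Suppose that no member of $\A$ contains $\{z_1,z_2,\dots\}$, and put $f(A):=\min\{k:z_k\notin A\}$. A fine charge satisfies $\mu(f\ge k)=1$ for all $k$, so it does not integrate $f$. Apply Theorem \ref{thm:construction} with $f_y:=f$ for all $y$. By \ref{P2}, the relation $\succsim_C$ is boundedly representable on every $A\in\A$. By \ref{P1} and \ref{P3}, the vector $e_b-e_a$ lies outside $C$ and is not separated on $Z$ by any bounded function.
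\end{proof}

\begin{proof}[Proof of Example \ref{ex:pareto}]
Put $g_x(t):=\langle x,u_t\rangle$. The relation is $\succsim_C$, where $C$ is the cone of all $x\in\Sigma(\R)$ with $g_x\ge0$ almost everywhere on $[0,1]$. Each $g_x$ is continuous outside the finite set $\supp(x)$. If $A$ has empty interior, then $[0,1]\setminus A$ is dense in $[0,1]$. Hence $\{u_t:t\in[0,1]\setminus A\}$ represents the relation on $A$.

We have $e_2-e_3\notin C$, since $u_t(2)<u_t(3)$ for all $t$. It suffices to show that $u(3)\le u(2)$ for every $u\in C'$. Fix $\varepsilon>0$. By Cousin's lemma, $[0,1]$ can be divided into finitely many closed intervals $J_i$, of lengths $\ell_i$, with points $t_i\in J_i$ such that
$$
\ell_i\le\frac{\varepsilon}{1+|u(3)-u(t_i)|}.
$$
Set $x:=e_2-e_3+\sum_i\ell_i^2(e_3-e_{t_i})$. If $t\in[0,1]$ differs from all $t_i$, then
$$
g_x(t)=-\frac1{(2-t)^2}+\frac{1-\sum_i\ell_i^2}{(3-t)^2}+\sum_i\frac{\ell_i^2}{(t-t_i)^2}\ge-1+0+1=0,
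$$
because $t$ lies in some $J_i$. Thus $x\in C$, and so
$$
u(3)-u(2)\le\sum\nolimits_i\ell_i^2\,(u(3)-u(t_i))\le\varepsilon\sum\nolimits_i\ell_i=\varepsilon.
$$
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

We end with the notion of utility used in \cite{Aumann}. An \emph{Aumann utility} for $\succsim$ on $A$ is a function $u\in\R^A$ such that $\E_p[u]\ge\E_q[u]$ whenever $p\succsim q$ in $\Delta(A)$, with strict inequality unless also $q\succsim p$.

\begin{cor}\label{cor:aumann}
Let $\A$ be a test on a set $Z$ with $|Z|\ge2^{\aleph_0}$. Then $\A$ is conclusive if and only if every preorder on $\Delta(Z)$ which satisfies the independence axiom and has an Aumann utility on each $A\in\A$ has one on $Z$.
\end{cor}
\begin{proof}
\textsc{Only If part.} Choose Aumann utilities $u_A$ and extend them by $0$. For each strictly ranked pair $p\succ q$, define $f_{p,q}(A):=\lceil1/\langle p-q,u_A\rangle\rceil$ if $p,q\in\Delta(A)$, and $f_{p,q}(A):=1$ otherwise. There are at most $|Z|$ such pairs. So a fine charge $\mu$ integrates these functions together with all $A\mapsto1+\lceil|u_A(z)|\rceil$. Define $u$ by \eqref{eq:average}. As before, $p\succsim q$ implies $\langle p-q,u\rangle\ge0$. If $p\succ q$, then $\mu(f_{p,q}\le k)>0$ for some $k$, and hence $\langle p-q,u\rangle\ge\mu(f_{p,q}\le k)/k>0$.

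\medskip

\textsc{If part.} Suppose that $\A$ is not conclusive, and apply Theorem \ref{thm:construction} to a family violating \ref{b}. By \ref{P1} and \ref{P3}, the preorder $\succsim_C$ has no Aumann utility on $Z$. Fix $A\in\A$. If $A$ omits $a$ or $b$, let $u$ be the indicator of $A\cap Y$. Otherwise, apply Claim \ref{cl:extension} to the empty function, and put $u(a):=1$, $u(b):=0$, and $u:=\hat s+1$ on $A\cap Y$. In both cases \eqref{eq:C1} and \eqref{eq:C2} show that $\langle x,u\rangle>0$ for all nonzero $x\in C\cap\Sigma(A)$. So $u$ is an Aumann utility on $A$.
\end{proof}

\section{Concluding Remarks}

On uncountable outcome sets of the usual sizes, no family of proper subsets is enough to check expected multi-utility representability. By Theorem \ref{thm:critical}\ref{i}, a single nontrivial conclusive test on an uncountable set already implies that a weakly inaccessible cardinal exists. Hence ZFC, if consistent, cannot prove that there is such a test.

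The criterion \ref{b} of Theorem \ref{thm:main} holds for every uncountable $Z$, but we have proved its ultrafilter form \ref{c} only for $|Z|\ge\mathfrak b$. By Theorem \ref{thm:critical}\ref{i}, the two can differ only if a weakly inaccessible cardinal with the tree property lies below $\mathfrak b$. Is it consistent that they differ?

Finally, the spaces of all utilities and of bounded utilities both have the (\textsc{L})-property of \cite{Leo}, and they lead to incomparable criteria. Is there a common description of the conclusive tests for all spaces with that property?

\end{document}
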